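# Selecting SVM Landmarks without Labels: A Quadratic Price

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel SVM can be linearized by confining its weight vector to the span of a few landmark samples. Nyström methods choose the landmarks from the kernel matrix alone, while sparse SVM methods also use the labels. We ask how many landmarks the labels can save. Suppose that, on a given set of $n$ samples, every labeling and every cost $C$ admits its own $k$ landmarks that reproduce the SVM weights to within $C\varepsilon$. We prove that a single set of $O(k^2\log(en/k))$ landmarks then reproduces all of these SVMs to within $2C\varepsilon$, for any kernel. This is tight up to a power of $\log k$, even when $\log n\le k^\delta$ for a fixed $\delta>0$. On the data sets that prove tightness, $k$ label-aware landmarks give at most 1% training error, while $k^2$ label-blind landmarks leave at least 40%.

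## 1 Introduction

The cost of a kernel SVM is governed by the number of basis functions in its decision rule. One way to limit this number is to approximate the kernel matrix from a few landmarks (Williams and Seeger, 2001). The low-rank linearized SVM (LLSVM) of Zhang et al. (2012) does this and passes the resulting features to a linear solver. Its landmarks do not depend on the labels, so they can be reused across classification tasks and values of $C$.

A second line of work uses the labels to choose the basis (Bach and Jordan, 2005; Keerthi et al., 2006; Wu et al., 2006). This can give smaller models, but the selection must be repeated for each task.

Zhang et al. (2012) connected the two lines by proving that LLSVM solves the reduced SVM of Lee and Mangasarian (2000) exactly. They concluded that Nyström landmark rules can stand in for expensive supervised selection. This raises a question that, to our knowledge, has not been studied:

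> If every labeling of a data set has a good reduced set of size $k$, how large must one reduced set be to serve all labelings?

In this paper we show that the answer is essentially $k^2\log n$. First, this many landmarks always suffice, at the cost of a factor of two in the error. Second, the square is necessary, although a label-blind feature map of *dimension* $O(k\log n)$ always exists. Third, the hypothesis has to cover all values of $C$. At a single value, a label-blind rule can need almost every sample.

Section 2 turns the question into one about subspaces. Section 3 states the upper and lower bounds. Section 4 discusses related work and the case of a single $C$, and Section 5 concludes. The main proofs are in the appendix.

## 2 Transforming Landmark Selection into Subspace Approximation

Write the kernel matrix as $\mathbf K=\Psi^\top\Psi$, where the columns $\psi_1,\dots,\psi_n$ of $\Psi$ are the feature vectors. For labels $y\in\{\pm1\}^n$ and $C>0$, we consider the SVM without offset,

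$$F(w)=\tfrac12\|w\|^2+C\sum_{i=1}^n\bigl(1-y_i\langle w,\psi_i\rangle\bigr)_+ .$$

Let $w$ be its minimizer, $w_V$ its minimizer over a subspace $V$, and $P_V$ the orthogonal projection onto $V$. For a set $Z$ of samples, put $V_Z=\operatorname{span}\{\psi_i:i\in Z\}$ and $w_Z=w_{V_Z}$. The Nyström features of a sample are the coordinates of its projection in an orthonormal basis of $V_Z$, so $w_Z$ is the LLSVM solution.

The error bound of Zhang et al. (2012) for the weight vector is proportional to $C$ and uniform over labelings. We measure both kinds of selection on that scale:

$$\operatorname{aware}(k)=\sup_{y,C}\ \min_{|S|\le k}\frac{\|w-w_S\|}{C},\qquad
\operatorname{blind}(m)=\min_{|Z|\le m}\ \sup_{y,C}\frac{\|w-w_Z\|}{C}.$$

Both depend only on $\mathbf K$, and they differ in the order of the two choices. Define

$$\rho(V)=\max_{\sigma\in\{\pm1\}^n}\operatorname{dist}(\Psi\sigma,V).$$

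**Proposition 1** *For every subspace $V$, labeling $y$ and cost $C$:*

1. *$w_V=CP_V\Psi\beta$ for some $\beta\in[-1,1]^n$.*
2. *With $t=\operatorname{dist}(w,V)$,*
$$\|w-w_V\|^2\le 2C\rho(V)t-t^2\le C^2\rho(V)^2. \tag{1}$$
3. *If $C$ is below a threshold depending only on $\mathbf K$, then $\|w-w_V\|=C\operatorname{dist}(\Psi y,V)$.*

**Proof 1** Part 1 is the first-order optimality condition, in which $\beta_i=y_i$ whenever sample $i$ has margin below 1. It gives $\|w_V\|\le C\sum_i\|\psi_i\|$, so for small $C$ all margins are below 1. Then $w=C\Psi y$ and $w_V=P_Vw$, which proves part 3.

For part 2, put $u=w-P_Vw$. For a suitable sign vector $\sigma$ we have $\sum_i|\langle u,\psi_i\rangle|=\langle u,\Psi\sigma\rangle\le t\rho(V)$. Since $F$ is 1-strongly convex and the hinge loss is 1-Lipschitz,

$$\tfrac12\|w-w_V\|^2\le F(w_V)-F(w)\le F(P_Vw)-F(w)\le C\rho(V)t-\tfrac12t^2.\qquad\square$$

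Proposition 1 gives

$$\operatorname{blind}(m)=\min_{|Z|\le m}\rho(V_Z),\qquad
\operatorname{aware}(k)\ge\max_\sigma\min_{|S|\le k}\operatorname{dist}(\Psi\sigma,V_S). \tag{2}$$

Thus each signed sum of the samples has a $k$-term approximation, and we need one support that serves all $2^n$ sums.

## 3 Label-blind Linearization

**Theorem 1** *There is an absolute constant $c_0$ such that, for every PSD kernel matrix and every $1\le k\le n$,*

$$\operatorname{blind}(m)\le2\operatorname{aware}(k)\qquad\text{whenever}\qquad m\ge c_0k^2\log(en/k).$$

The theorem assumes nothing about eigenvalue decay, coherence or the conditioning of the landmark matrices. The next result shows that its landmark count is nearly optimal.

**Theorem 2** *For each integer $s\ge2$ there are a constant $c_s>0$ and a sequence of data sets, with parameters $k\to\infty$, $n$ and $m$ satisfying*

$$\log n=k^{1/(s-1)+o(1)},\qquad m\ge\frac{c_s\,k^2\log n}{(\log k)^{2s-1}},$$

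*for which the following hold.*

*(a) $\operatorname{blind}(m)>k\cdot\operatorname{aware}(k)$.*

*(b) There is a distribution on labelings with two properties. Every labeling in its support has $k$ landmarks on which LLSVM has training error at most 1%, for every $C\ge1$. For every fixed set $Z$ of at most $m$ landmarks, with probability at least $0.99$, every weight vector in $V_Z$ has training error at least 40%.*

Taking $s$ large shows that no bound of the form $k^{2-\delta}(\log n)^{O(1)}$ can hold in Theorem 1, even with the factor 2 relaxed to $k$. Part (b) also covers random landmark rules that are independent of the labels, followed by any training method.

### 3.1 Algorithm

Algorithm 1 obtains the landmarks of Theorem 1 by pooling the reduced sets of $O(k\log(en/k))$ artificial labelings. It searches over labelings, and we make no claim about its running time.

---

**Algorithm 1** Pooled reduced sets.

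**Input:** $\mathbf K$, $k$, $\varepsilon$, and a routine that returns, for any $\sigma$, a set $S(\sigma)$ of $k$ samples with $\operatorname{dist}(\Psi\sigma,V_{S(\sigma)})\le\varepsilon$.

**Output:** landmarks $Z$ with $\rho(V_Z)\le2\varepsilon$.

1. Compute the subspace $U$ of Lemma 1 in the appendix.
2. Choose $\dim U$ sign vectors $\sigma$ whose projections $P_U\Psi\sigma$ span the largest volume. Let $Z$ be the union of their sets $S(\sigma)$.
3. While some $\sigma$ has $\operatorname{dist}(\Psi\sigma,V_Z)>2\varepsilon$, add $S(\sigma)$ to $Z$.

---

### 3.2 The Hard Data Sets

The data in Theorem 2 consist of $d$ noisy clusters, with $d$ close to $k\log n$, and a small fraction of auxiliary samples. The cluster samples are too noisy to be useful landmarks. The auxiliary samples also carry noise, but it cancels exactly within certain groups of $k$. There are enough such groups to approximate every combination of the cluster centers.

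Because these groups vastly outnumber the samples, they overlap heavily. The main difficulty is to prevent a label-blind rule from exploiting the overlaps. We index the groups by the words of a tensor code, and prove that $m$ auxiliary samples admit at most $3m/k$ linearly independent cancellations. Recovering a constant fraction of the $d$ directions therefore takes $\Omega(kd)$ landmarks.

## 4 Connections with Other Work

### 4.1 Nyström Methods

Cortes et al. (2010) and Zhang et al. (2012) bound the change in the SVM through the error in the kernel matrix. Later analyses bound the number of landmarks by an effective dimension, both for spectral approximation (Musco and Musco, 2017) and for Lipschitz losses (Della Vecchia et al., 2021). These guarantees are stated in terms of the spectrum, whereas Theorem 1 competes with the best supervised selection on the same data.

Hsieh et al. (2014) and Al et al. (2018) report gains from supervised landmarks. Borodow (2026) studies the value of labels in selecting training rows for least squares, and Song (2026) studies label-free selection of the responses to read. In our problem all labels are used in training, and only the basis is restricted.

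### 4.2 Reduced and Sparse SVM

Cotter et al. (2013) determine the worst-case sparsity of a supervised classifier in terms of its norm. That is a guarantee for one trained model, and it is natural to ask whether Theorem 1 likewise holds at one value of $C$. Its proof uses the hypothesis at small $C$, through (2). The following example shows that a hypothesis at a single prescribed $C$ is not enough.

**Proposition 2** *Let $C=1$ and $1\le k<n$. There are $n$ samples such that every labeling has at most $k$ landmarks with $\|w-w_S\|\le k^{-1/2}$, while every $Z$ with $|Z|\le n-2$ has $\|w-w_Z\|>1/2$ for some labeling.*

**Proof 2** Put $\delta=1/(2n)$, $\psi_0=\mathbf e_0$ and $\psi_j=(\mathbf e_0+\mathbf e_j)/\delta$ for $1\le j<n$. By symmetry assume $y_0=1$. Let $J$ be the set of negative samples and $u=(1+\delta)/(1+|J|)$. We claim that

$$w=\psi_0-u\delta\sum_{j\in J}\psi_j=(u-\delta)\mathbf e_0-u\sum_{j\in J}\mathbf e_j .$$

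Sample 0 has multiplier 1 and margin $u-\delta\le1$. Samples in $J$ have multiplier $u\delta\le1$ and margin 1. The others have multiplier 0 and margin $u/\delta-1\ge1$. So the optimality conditions hold.

If $|J|<k$, then $S=\{0\}\cup J$ is exact. Otherwise $\|w\|^2\le(1+\delta)^2/(k+1)\le1/k$, and $S=\emptyset$ suffices. Finally, $Z$ omits some $j\ge1$. For $J=\{j\}$, coordinate $j$ of $w$ is below $-1/2$, while that of $w_Z$ is zero. $\square$

Table 1 collects the results.

**Table 1:** Label-blind resources that match $k$ label-aware landmarks up to a constant factor in the error.

| Guarantee | Resource | Amount |
|---|---|---|
| all $C$ | dimension of an unrestricted map | $O(k\log(en/k))$ (Lemma 1) |
| all $C$ | landmarks | $O(k^2\log(en/k))$, nearly tight |
| one $C$ | landmarks | $n-1$ can be necessary |

### 4.3 Sparse Approximation and Codes

Guarantees for greedy subset and dictionary selection depend on conditioning parameters (Das and Kempe, 2011), which Theorem 1 does not involve. Closer to Algorithm 1 is the reduced basis method (Binev et al., 2011). Neumayer and Ullrich (2026) show that spans of $m$ elements of a bounded set in Hilbert space match the best $p$-dimensional subspace up to a factor $(m+1)/(m-p+1)$. Our elements $\Psi\sigma$ are available only approximately, and Lemma 2 prevents those errors from accumulating.

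The proofs borrow several tools. The determinant maximizations follow Kiefer and Wolfowitz (1960) and Lewis (1978). The Gaussian sign identity is the one behind the little Grothendieck inequality (see Alon and Naor, 2006). Expressing agreement of local views by linear cancellation goes back to Arora et al. (1997), and local testing of tensor codes was studied by Ben-Sasson and Sudan (2006). We use the expanders of Guruswami et al. (2009) in the linear form noted by Cheraghchi (2010), with a unique-neighbor count familiar from sparse recovery (Berinde et al., 2008).

## 5 Conclusion and Future Work

For error guarantees that are uniform over labelings and proportional to $C$, ignoring the labels raises the number of landmarks from $k$ to at most $O(k^2\log n)$. Nearly all of this increase can be forced.

Our lower bound uses a specially built kernel matrix, landmarks drawn from the samples, and $n$ superpolynomial in $k$. We have not determined the exponent when $n$ is polynomial in $k$, for Gaussian kernels in low dimension, or for out-of-sample landmarks such as k-means centers. An efficient version of Algorithm 1 is also open.

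## Appendix

### A. The upper bound

**Lemma 1** *Let $\varepsilon>0$, and suppose each $\sigma\in\{\pm1\}^n$ has a set $S(\sigma)$ of $k$ samples with $\operatorname{dist}(\Psi\sigma,V_{S(\sigma)})\le\varepsilon$. Then some subspace $U$ of dimension $O(k\log(en/k))$ has $\rho(U)\le1.5\varepsilon$.*

**Proof 3** Put $\omega=\sqrt k+\sqrt{2\log\binom nk}$ and $\tau=(\varepsilon/(10\omega))^2$. Note that $\omega^2\le6k\log(en/k)$. Among PSD matrices with unit diagonal, let $X$ maximize $\log\det(\tau I+\Psi X\Psi^\top)$. Set

$$\Sigma=\Psi X\Psi^\top,\qquad G=(\tau I+\Sigma)^{-1/2},\qquad D=\operatorname{tr}(G^2\Sigma).$$

The derivative from $X$ towards $\sigma\sigma^\top$ is nonpositive, so

$$\|G\Psi\sigma\|^2\le D\quad\text{for all }\sigma. \tag{3}$$

Draw $g\sim\mathcal N(0,X)$ and put $\sigma=\operatorname{sign}(g)$ and $\xi=G\Psi g$. The covariance of $\xi$ is at most $I$ and has trace $D$. Since $\mathbb E\,g_i\sigma_j=\sqrt{2/\pi}\,X_{ij}$,

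$$\mathbb E\langle\xi,G\Psi\sigma\rangle=\sqrt{2/\pi}\,D.$$

Let $\Pi_S$ be the orthogonal projection onto $GV_S$. The vector $G\Psi\sigma$ lies within $\|G\|\varepsilon\le10\omega$ of $GV_{S(\sigma)}$. Splitting it along this subspace and using (3),

$$\langle\xi,G\Psi\sigma\rangle\le\sqrt D\max_{|S|=k}\|\Pi_S\xi\|+10\omega\|\xi\|.$$

Each $\|\Pi_S\xi\|$ is a 1-Lipschitz function of a standard Gaussian vector and has mean at most $\sqrt k$. By Gaussian concentration, the maximum has mean at most $\omega$. Taking expectations gives $\sqrt{2/\pi}\,D\le11\omega\sqrt D$. Hence $D\le191\omega^2$ and $\tau D\le1.91\varepsilon^2$.

Let $U$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue above $\tau/6$. Each contributes more than $1/7$ to $D$, so $\dim U\le7D$. Also $G^2\succeq\frac6{7\tau}P_{U^\perp}$, so (3) gives $\rho(U)^2\le\frac76\tau D<2.25\varepsilon^2$. $\square$

**Lemma 2** *Under the hypothesis of Lemma 1, suppose $\rho(U)\le1.5\varepsilon$ and $\dim U=p$. Then a union $Z$ of at most $451p$ sets $S(\sigma)$ has $\rho(V_Z)\le2\varepsilon$.*

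**Proof 4** Put $u_\sigma=P_U\Psi\sigma$. Shrinking $U$ if needed, assume these vectors span it. The case $p=0$ is trivial.

Choose a distribution on the $u_\sigma$ that maximizes $\det M$, where $M=\mathbb E\,uu^\top$, and put $H=(pM)^{-1}$. First-order optimality gives $u_\sigma^\top Hu_\sigma\le1$ for all $\sigma$. For $p$ independent draws, $\mathbb E\det(u_1,\dots,u_p)^2=p!\det M$. Therefore the vectors chosen in step 2 of Algorithm 1 satisfy

$$\det(u_1,\dots,u_p)^2\det H\ge p!/p^p\ge e^{-p}. \tag{4}$$

Define a positive definite form $A_Z$ on $U$, and a potential, by

$$u^\top A_Zu=\varepsilon^{-2}\operatorname{dist}(u,V_Z)^2+u^\top Hu,\qquad
\Phi(Z)=\log\frac{\det A_Z}{\det H}\ge0.$$

If $Z\supseteq S(\sigma)$, then $\operatorname{dist}(u_\sigma,V_Z)\le2.5\varepsilon$, and so

$$u_\sigma^\top A_Zu_\sigma\le7.25. \tag{5}$$

After step 2, Hadamard's inequality and (5) give $\det A_Z\cdot\det(u_1,\dots,u_p)^2\le7.25^p$. By (4), $\Phi(Z)\le p\log(7.25e)<3p$.

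Suppose step 3 replaces $Z$ by $Z'=Z\cup S(\sigma)$. The operator $R=P_{V_{Z'}}-P_{V_Z}$ is an orthogonal projection, and $\|R\Psi\sigma\|^2>4\varepsilon^2-\varepsilon^2$. Thus

$$u_\sigma^\top(A_Z-A_{Z'})u_\sigma=\varepsilon^{-2}\|Ru_\sigma\|^2>(\sqrt3-1.5)^2>0.05.$$

All eigenvalues of $A_{Z'}^{-1}A_Z$ are at least 1, and by (5) the largest exceeds $1+0.05/7.25$. So $\Phi$ falls by more than $1/150$, which can happen at most $450p$ times. $\square$

**Proof 5 (Theorem 1)** By (2), the hypothesis of Lemma 1 holds for every $\varepsilon>\operatorname{aware}(k)$. The two lemmas give $O(k^2\log(en/k))$ landmarks with $\rho(V_Z)\le2\varepsilon$. Apply (2) again and let $\varepsilon$ decrease to $\operatorname{aware}(k)$. $\square$

### B. A code with few independent cancellations

Fix $s\ge2$, let $r$ be a sufficiently large power of two, and set

$$h=2s\log_2r,\qquad q=2^{2h},\qquad \Delta=rh,\qquad L=8s\Delta,$$

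$$k=sL^{s-1},\qquad d=r^s(2h)^{s-1},\qquad B=(2h^2)^{s-1},\qquad N=kq^{rB}.$$

Since $kd=O_s(r^{2s-1}h^{2s-2})$, we have $kd\le2^h=\sqrt q$. Let $\mathcal G\subset[-1,1]^d$ be the grid with $q$ equally spaced values in each coordinate, including $\pm1$.

**Lemma 3** *There are a set $\mathcal A$ with $|\mathcal A|\le N$, a subspace $\mathcal C\subseteq\mathbb R^{\mathcal A}$ and a linear map $a:\mathbb R^{\mathcal A}\to\mathbb R^d$ such that:*

1. *Every point of $\mathcal G$ equals $a(\gamma)$ for some $\gamma\in\mathcal C$ with $k$ nonzero entries.*
2. *If $A\subseteq\mathcal A$ and $|A|\le kd$, the space $\mathcal C_A$ of vectors in $\mathcal C$ supported in $A$ has dimension at most $3|A|/k$.*

**Proof 6** *The expander.* Let $\mathcal P$ be the set of polynomials of degree below $r$ over $\mathbb F_q$, and let $Q$ be irreducible of degree $r$. For $x\in\mathbb F_q$ define

$$\pi_xf=\bigl((f^{2^i}\bmod Q)(x)\bigr)_{0\le i<h}\in\mathbb F_q^h .$$

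This map is $\mathbb F_2$-linear. Theorem 3.3 of Guruswami et al. (2009), with powering parameter 2, states that every $A\subseteq\mathcal P$ with $|A|\le2^h$ satisfies

$$\sum_{x\in\mathbb F_q}|\pi_xA|\ge\bigl(q-(r-1)h\bigr)|A|. \tag{6}$$

*The tensor code.* Fix $\mathcal I\subseteq\mathbb F_q$ of size $L$ and put $\Omega=\mathcal I^s$. This array has $k$ axis-parallel lines. Taking tensor products over $\mathbb F_2$, encode $z\in\mathcal P^{\otimes s}$ by placing the symbol $(\pi_{x_1}\otimes\dots\otimes\pi_{x_s})z$ at each $x\in\Omega$. Since $L\ge r$, the map $f\mapsto(\pi_xf)_{x\in\mathcal I}$ is injective, and so is its tensor power. The code therefore has binary dimension $(2hr)^s=2hd$.

A *view* is a line together with the restriction of a codeword to that line. Let $\mathcal A$ be the set of views, and write $\alpha(x)$ for the symbol of view $\alpha$ at $x$. Applying the $s-1$ maps that are constant along a line turns $z$ into a tuple $(f_1,\dots,f_B)\in\mathcal P^B$. The symbol at the point with free coordinate $x$ is then $(\pi_xf_1,\dots,\pi_xf_B)$. In particular $|\mathcal A|\le N$.

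For a set $A$ of at most $2^h$ views on one line $\ell$, let $A(x)=\{\alpha(x):\alpha\in A\}$. We claim

$$\sum_{x\in\ell}\bigl(|A|-|A(x)|\bigr)\le\Delta|A|. \tag{7}$$

Choose a tuple for each view. A random $c\in\mathbb F_q^B$ gives two distinct tuples the same value of $f=\sum_lc_lf_l$ with probability $1/q$. As $\binom{|A|}2<q$, some $c$ makes all these polynomials distinct. Entry $i$ of $\pi_xf$ is $\sum_lc_l^{2^i}(\pi_xf_l)_i$, so the symbol determines $\pi_xf$. Thus each term of (7) is at most the corresponding deficit for the set of polynomials. These deficits are nonnegative, and by (6) their sum over $\mathbb F_q$ is at most $\Delta|A|$.

*The space $\mathcal C$ and part 1.* Let $\mathcal C$ consist of the real vectors $\gamma$ such that, for every point $x$ and symbol $\eta$, the sum

$$\sum_{\alpha\text{ on }\ell,\ \alpha(x)=\eta}\gamma_\alpha \tag{8}$$

is the same for all $s$ lines $\ell$ through $x$. The indicator vector of the $k$ views of any codeword lies in $\mathcal C$.

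Choose $2hd$ bit positions on which the code takes all possible values. Index them by $(j,i)$ with $1\le j\le d$ and $0\le i<2h$. For a view $\alpha$ on a line in the first direction, put

$$a_\alpha=\frac1{q-1}\sum_{(j,i)\text{ on its line}}2^i\bigl(2\operatorname{bit}_{j,i}(\alpha)-1\bigr)\mathbf e_j .$$

Put $a_\alpha=0$ for other views, and $a(\gamma)=\sum_\alpha\gamma_\alpha a_\alpha$. Each position lies on exactly one line in the first direction. So the codeword indicators map onto $\mathcal G$, which proves part 1.

*Part 2.* Let $W\subseteq\mathcal C$ be a nonzero subspace whose support $A$ has at most $kd$ views. Each $\alpha\in A$ defines a nonzero functional $\gamma\mapsto\gamma_\alpha$ on $W$. We show that at least $k/3$ of these functionals coincide. Passing to their kernel lowers the dimension by one and removes at least $k/3$ views from the support, so part 2 follows by induction.

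For a nonzero functional $\lambda$ on $W$, let $\nu_\lambda(\ell)$ count the views on $\ell$ whose functional is $\lambda$. Let $\nu_\lambda(x)$ count the symbols $\eta$ for which (8), as a functional on $W$, equals $\lambda$. By the definition of $\mathcal C$, this count does not depend on the line through $x$.

Fix $x\in\ell$ and group the views of $A$ on $\ell$ by their symbol at $x$. A group of size one contributes equally to the two counts. A group of size $j\ge2$ contributes at most $j+1\le3(j-1)$ to $\sum_\lambda|\nu_\lambda(x)-\nu_\lambda(\ell)|$. By (7),

$$\sum_\lambda\sum_\ell\sum_{x\in\ell}|\nu_\lambda(x)-\nu_\lambda(\ell)|\le3\Delta|A|=3\Delta\sum_\lambda\sum_\ell\nu_\lambda(\ell).$$

Hence for some $\lambda$, writing $\nu=\nu_\lambda$ and $t=\sum_\ell\nu(\ell)$, we have $t>0$ and

$$\sum_\ell\sum_{x\in\ell}|\nu(x)-\nu(\ell)|\le3\Delta t. \tag{9}$$

Let $\|\cdot\|_1$ be the $\ell_1$ norm on $\Omega$. Since $3\Delta\le3L/16$, (9) implies

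$$\tfrac{13}{16}Lt\le s\|\nu\|_1\le\tfrac{19}{16}Lt. \tag{10}$$

Let $\mathbb E_i$ average over coordinate $i$, and let $\bar\nu$ be the mean of $\nu$ on $\Omega$. On each line, the $\ell_1$ distance from $\nu$ to its average is at most twice its distance to any constant. Each $\mathbb E_i$ is an $\ell_1$ contraction, so telescoping, (9) and (10) give

$$\|\nu-\bar\nu\|_1\le\sum_{i=1}^s\|\nu-\mathbb E_i\nu\|_1\le6\Delta t<6.5\Delta t\le\|\nu\|_1.$$

If $\nu$ vanished on at least half of $\Omega$, we would have $\|\nu-\bar\nu\|_1=2\sum_x(\bar\nu-\nu(x))_+\ge\|\nu\|_1$, a contradiction. As $\nu$ is integer valued, $\|\nu\|_1>L^s/2$. Now (10) gives $t>8k/19>k/3$. $\square$

### C. The lower bound

**Proof 7 (Theorem 2)** *The data.* Keep the parameters of Appendix B, and put $m=\lfloor10^{-4}kd\rfloor$ and $T=N^2$. Let $b$ be the orthogonal projection of $\mathbb R^{\mathcal A}$ with kernel $\mathcal C$. Regard its columns $b_\alpha$ as vectors in $\mathbb R^N$. We use the linear kernel on $\mathbb R^d\times\mathbb R^{2N}$, with two kinds of samples:

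- For each view $\alpha$, one auxiliary sample $(\theta a_\alpha,(b_\alpha,0))$.
- For each $j\le d$, a cluster of $T$ samples $(\mathbf e_j,g/q)$, with independent standard Gaussian vectors $g\in\mathbb R^{2N}$.

Here $\theta>0$ is small enough that $\theta\sqrt d\,\|a_\alpha\|\le1$ for all $\alpha$. It is reduced further below.

We have $N^2\le n\le N^3$, so $\log n=\Theta_s(rh^{2s-1})$. Also $h=\Theta_s(\log k)$, $r=k^{1/(s-1)+o(1)}$ and $m=\Theta_s(k^2r)$. These give the stated relations between $k$, $n$ and $m$.

Let $\Gamma$ be the $2N\times dT$ matrix of the Gaussian vectors, and let $\Gamma'$ consist of its last $N$ rows. Fix an outcome with the following properties.

- (G1) $\|\Gamma\|\le3\sqrt{dT}$.
- (G2) $\|\Gamma'\beta\|\ge\frac12\sqrt N\|\beta\|$ for every $\beta$ with at most $m$ nonzero entries.
- (G3) In each cluster, the fraction of the vectors $g$ in any halfspace is within $0.01$ of its Gaussian measure.

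Such an outcome exists for large $r$. The singular values of a standard Gaussian $i\times j$ matrix, $i\ge j$, lie within $\sqrt j+t$ of $\sqrt i$ except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). This gives (G1) with probability tending to one, and shows that (G2) fails with probability at most $2(dT)^me^{-N/32}$. By the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5), (G3) fails with probability at most $8d(T+1)^{2N+1}e^{-10^{-4}T/32}$. Both bounds tend to zero because $m,d\le q\le N^{1/r}$.

*Label-aware spans.* For $\beta\in[-1,1]^n$, let $v\in[-1,1]^d$ list its cluster averages. By (G1),

$$\|\Psi\beta-T(v,0)\|\le3dT/q+2N\le4dT/q. \tag{11}$$

By part 1 of Lemma 3, every $(v',0)$ with $v'\in\mathcal G$ lies in the span of $k$ auxiliary samples.

*Label-blind spans.* Fix $Z$ with $|Z|\le m$. Let $A$ be its set of auxiliary samples and put $E_Z=a(\mathcal C_A)$. By part 2 of Lemma 3, $\dim E_Z\le3\cdot10^{-4}d$. We claim that every $f=(f^1,f^2)\in V_Z$ satisfies

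$$\operatorname{dist}(f^1,E_Z)\le\frac{\|f^2\|}{100q}. \tag{12}$$

Expand $f$ with coefficients $\beta$ on cluster samples and $\gamma$ on auxiliary samples. The last $N$ coordinates and (G2) give $\|\beta\|\le2q\|f^2\|/\sqrt N$. The preceding $N$ coordinates and (G1) then give $\|b\gamma\|\le(1+6\sqrt{dN})\|f^2\|$.

Let $\gamma^0$ be the projection of $\gamma$ onto $\mathcal C_A$. The map $b$ is injective on the orthogonal complement of $\mathcal C_A$ in $\mathbb R^A$, and there are finitely many sets $A$. Hence $\|a(\gamma-\gamma^0)\|\le\Lambda\|b\gamma\|$ for a finite $\Lambda$ independent of $Z$ and $\theta$. The cluster samples contribute at most $\sqrt m\|\beta\|$ in norm to $f^1$. Therefore

$$\|f^1-\theta a(\gamma^0)\|\le\Bigl(\theta\Lambda(1+6\sqrt{dN})+2q\sqrt{m/N}\Bigr)\|f^2\|.$$

The second term in the bracket is at most $1/(200q)$ for large $r$. Choosing $\theta$ so that the first is too proves (12).

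*Part (a).* For uniform $\sigma\in\{\pm1\}^d$, the mean of $\operatorname{dist}(\sigma,E_Z)^2$ is $d-\dim E_Z$. By (12), every $f\in V_Z$ satisfies

$$\operatorname{dist}(\sigma,E_Z)\le\|\sigma-f^1\|+\|f^2\|\le\sqrt2\,\|(\sigma,0)-f\|.$$

So some $(\sigma,0)$ is at distance at least $0.7\sqrt d$ from $V_Z$. Give cluster $j$ the label $\sigma_j$. Then (11) yields $\rho(V_Z)\ge T\sqrt d/2$, and by (2), $\operatorname{blind}(m)\ge T\sqrt d/2$.

Now take any labeling and any $C$. By Proposition 1 and (11), $w/C$ is within $4dT/q$ of $T(v,0)$ for some $v\in[-1,1]^d$. Rounding $v$ to $\mathcal G$ moves it by at most $\sqrt d/(q-1)\le d/q$. Hence some set $S$ of $k$ samples has $\operatorname{dist}(w,V_S)\le5CdT/q$. Also $\rho(V_S)\le2T\sqrt d$ by (11). Using (1) and $q\ge(kd)^2$,

$$\|w-w_S\|^2\le20C^2T^2d^{3/2}/q\le C^2T^2/k^2$$

for large $r$. Thus $k\cdot\operatorname{aware}(k)\le T<\operatorname{blind}(m)$.

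*Part (b).* Draw $\sigma\in\{\pm1\}^d$ uniformly. Label cluster $j$ by $\sigma_j$ and all auxiliary samples by $+1$.

Some span $V_S$ with $|S|=k$ contains $(\sigma,0)$. This vector has hinge loss zero on cluster samples and at most 2 on each auxiliary sample. For $C\ge1$, the number of training errors of $w_S$ is therefore at most $F(w_S)/C\le d/2+2N\le0.01n$.

Next fix $Z$ and let $f\in V_Z$, with the convention $\operatorname{sign}(0)=-1$. If $f^2\ne0$, rescale so that $\|f^2\|=q$. By (12), $f^1$ is within $0.01$ of some $u\in E_Z$. By (G3), the fraction of cluster $j$ predicted positive is within $0.02$ of $\Pr(u_j+\zeta>0)$, where $\zeta$ is a standard Gaussian scalar. Use the same $\zeta$ for all clusters. The accuracy of $f$ on cluster samples is then at most

$$0.02+\max_{v\in E_Z+\mathbb R\mathbf 1}\ \frac1d\,\#\{j:\operatorname{sign}(v_j)=\sigma_j\}. \tag{13}$$

If $f^2=0$, then $f^1\in E_Z$ and the same bound holds.

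The space in (13) has dimension at most $d/2500$. By Sauer's lemma it realizes at most $(2500e)^{d/2500}\le e^{0.004d}$ sign patterns. By Hoeffding's inequality, each pattern agrees with $\sigma$ in more than $0.56d$ places with probability at most $e^{-0.0072d}$. So with probability at least $1-e^{-0.003d}\ge0.99$, the quantity (13) is at most $0.58$. Auxiliary samples make up less than 1% of the data, so on this event every $f\in V_Z$ has training error at least 40%. $\square$
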